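# Preserving boundaries in spatial data analysis through Bayesian generalized fused lasso with random edge weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In spatial data analysis, the Bayesian generalized fused lasso is applied to spatially varying coefficients that are expected to jump across boundaries. Its posterior mode has jumps, but prediction rests on the whole posterior distribution, which is widely believed to smooth them away. We determine the limit of the posterior near a boundary when the number of regions grows and the information per region stays bounded. The result covers stationary ergodic adjacency graphs in the plane and is uniform in the hyperparameter, which only sets the length scale. With one explanatory variable, a jump of size $a$ is reduced to exactly $(a-a_c)_+$, where the critical contrast $a_c$ depends on the weighted graph and the direction of the boundary. On every periodic graph, $a_c=\infty$ in all but finitely many directions. However, if the edges receive independent weights with bounded densities, drawn once and then held fixed, $a_c$ is bounded over all directions. For weights uniform on $[1/2,3/2]$ and a planar graph, it is less than $5.51$ regional standard errors. The same dichotomy holds with several explanatory variables. An arbitrarily small random perturbation thus makes this log-concave prior preserve sufficiently large jumps in every direction.

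## 1 Introduction

Regression effects in spatial data often differ from place to place, and spatially varying coefficients (SVC) models (Gelfand et al. 2003) describe this by letting the coefficients depend on location. When abrupt changes are expected, it is common to penalize the absolute differences between adjacent regions. The resulting generalized fused lasso estimator (Hoefling 2010) is piecewise constant and has nearly optimal accuracy on grids (Hütter and Rigollet 2016). Reading the penalty as a negative log prior gives the Bayesian generalized fused lasso. This prior appears in disease mapping in Besag et al. (1991), and in imaging it is called the total variation prior.

Kakikawa and Ninomiya (2025) studied how to choose this prior for prediction. They adapted the prior intensified information criterion (PIIC; Ninomiya 2021) and compared it with the widely applicable information criterion (WAIC; Watanabe 2010). Their theory fixes the number of regions, so the posterior concentrates around the generalized fused lasso estimator and shares its jumps. In applications, however, each region has few samples; their data analysis has 1,070 samples in 85 Voronoi regions. A more basic question then precedes the choice of hyperparameters: does the posterior retain the boundaries for which the prior was adopted?

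The available evidence is negative. Lassas and Siltanen (2004) asked whether the total variation prior can be used for edge-preserving Bayesian inversion, and showed in one dimension that the posterior mean loses this property as the grid is refined. Armstrong and Wu (2023) proved that on $\mathbb Z^d$ the scaling limit of the prior is a Gaussian free field. Louchet and Moisan (2013) showed that the posterior mean lacks the flat patches of the mode, and Song and Cheng (2018) observed that it smooths block signals at each hyperparameter value they tried. Such findings have motivated other priors, including Besov priors (Lassas et al. 2009) and heavy-tailed priors.

In this paper, we let the number of regions grow together with the data, and show that the answer depends on the fine structure of the weighted adjacency graph. The posterior near a boundary converges to a deterministic profile. Whether this profile can jump is decided by one constant, which measures the entropy that the prior gains on a steep slope. For periodic graphs, this gain is infinite in all but finitely many directions, and boundaries of any contrast are smoothed away. For independent continuous weights, it is bounded in every direction, and all boundaries above an explicit contrast survive. To our knowledge, this is the first proof that the posterior of a total variation prior can keep a discontinuity in an arbitrary direction at a fixed signal-to-noise ratio.

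Several of our tools come from other fields. Surface tension is a standard object for random surfaces (Funaki and Spohn 1997; Sheffield 2005; Cotar and Külske 2012). Our limit theorem combines the subadditive method of Dal Maso and Modica (1986), the coupling of Langevin dynamics used by Funaki and Spohn (1997), and the monotonicity method of Minty (1962). The cell problem for periodic graphs is close to that of Chambolle and Kreutz (2023). Our entropy bound for random weights applies to maximal flows the conditioning idea of the isolation lemma (Mulmuley et al. 1987; Beier and Vöcking 2006). A related one-dimensional effect is condensation in disordered particle systems (Evans 1996; Krug and Ferrari 1996).

Section 2 sets up the model and states the limit theorem. Section 3 treats periodic weights and then random weights. Section 4 evaluates the critical contrast on the square lattice, and Section 5 concludes. The results of Section 2 are proved in the appendices.

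## 2 Model specification and derivation of posterior properties

### 2.1 Spatially varying coefficients model with many regions

We identify each region with its centre $m\in\mathcal V\subset\mathbb R^2$ and describe adjacency by an edge set $\mathcal E$. Each edge $e$ is oriented lexicographically from $e^-$ to $e^+$. We write $k_e=e^+-e^-$ and $\nabla_e\theta=\theta_{e^+}-\theta_{e^-}$.

The samples in region $m$ follow a normal linear regression with coefficient vector $\theta^*_m\in\mathbb R^p$ and known variance $\sigma^2$. Let $J_m=\sigma^{-2}\sum_i x_ix_i^{\rm T}$, the sum being over these samples. The regional least squares estimator $y_m$ is sufficient, and
$$y_m=\theta^*_m+J_m^{-1/2}\varepsilon_m,\qquad \varepsilon_m\sim{\rm N}(0,I_p).$$
We observe the regions in $[-N,N]^2$. Given edge weights $w_e$, the Bayesian generalized fused lasso has posterior density proportional to
$$\exp\Big\{-\frac12\sum_m(\theta_m-y_m)^{\rm T}J_m(\theta_m-y_m)-\lambda\sum_e w_e\|\nabla_e\theta\|_1\Big\},\tag{1}$$
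where the sums run over the observed regions and the edges between them. Posterior expectation is denoted by $\langle\cdot\rangle$.

Model 1 of Kakikawa and Ninomiya (2025), without the variable selection term that their experiments also omit, has $w_e=1$ and $\lambda=n\lambda_2$. Separate hyperparameters for the variables, in fixed ratios, reduce to (1) by rescaling the variables.

We call $z+[0,1)^2$, $z\in\mathbb Z^2$, a cell, and assume the following.

**(C1)** For some constant $K$, every cell contains between $1$ and $K$ regions, and $|k_e|\le K$. Any two regions in the same cell or in cells sharing a side are joined by a path of at most $K$ edges. The weights $w_e$ and the eigenvalues of $J_m$ lie in $[1/K,K]$.

**(C2)** The collection $(\mathcal V,\mathcal E,(w_e),(J_m))$ is stationary and ergodic under translations by $\mathbb Z^2$. Given this collection, the $\varepsilon_m$ are independent ${\rm N}(0,I_p)$ vectors.

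**(C3)** We have $\theta_m^*=f(m/N)$ for a bounded function $f$. A $C^1$ curve passes through the origin, with unit normal $\nu$ there. As $z\to0$, $f(z)$ tends to $b+a/2$ on the side to which $\nu$ points and to $b-a/2$ on the other side.

The first two conditions include periodic lattices in suitable linear coordinates. They also include irregular maps, such as the Voronoi tessellation generated by one independent uniform point in each cell.

Let $\bar n$ be the mean number of regions per cell, $\bar d$ the average degree, and $\bar w$ the average edge weight. Put $J={\rm E}\sum_{m\in[0,1)^2}J_m$ and $\|v\|_J^2=v^{\rm T}Jv$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Surface tension of the prior distribution

Let $Q$ be a rectangular union of cells, with area $|Q|$. For a slope $\xi\in\mathbb R^2$ and a real function $\phi$ on $\mathcal V$ that vanishes outside $Q$, define
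$$H_Q(\phi;\xi)=\sum_e w_e|\nabla_e\phi+\xi\cdot k_e|,$$
where the sum is over the edges with at least one end in $Q$. The free energy and the minimal energy are
$$F(Q,\xi)=-\log\int\exp\{-H_Q(\phi;\xi)\}\,{\rm d}\phi,\qquad G(Q,\xi)=\min_\phi H_Q(\phi;\xi).$$

We will bound $F$ with two elementary tools. Upper bounds come from the Gibbs inequality: for any random $\phi$ with differential entropy ${\rm Ent}(\phi)$,
$$-\log\int\exp(-H)\le{\rm E}H(\phi)-{\rm Ent}(\phi),\tag{2}$$
with equality when $\phi$ has density proportional to $\exp(-H)$.

For lower bounds, merge all regions outside $Q$ into one root, and let $\mathcal T$ be a spanning tree of the resulting graph. The map $\phi\mapsto(\nabla_e\phi)_{e\in\mathcal T}$ has determinant $\pm1$, so for $r_e>0$,
$$\int\exp\Big(-\sum_{e\in\mathcal T}r_e|\nabla_e\phi+\xi\cdot k_e|\Big){\rm d}\phi=\prod_{e\in\mathcal T}\frac2{r_e}.\tag{3}$$

**Lemma 1.** Assume (C1) and (C2), and let $Q_L=[-L,L)^2$. Almost surely, for all $\xi$, the limits
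$$\tau(\xi)=\lim_{L\to\infty}\frac{F(Q_L,\xi)}{|Q_L|},\qquad\gamma(\xi)=\lim_{L\to\infty}\frac{G(Q_L,\xi)}{|Q_L|}$$
exist. They are nonrandom and are also the limits of the expectations. The function $\tau$ is even, convex, Lipschitz and continuously differentiable, and $0\le\tau(\xi)-\tau(0)\le C|\xi|^2$. Moreover, $\tau(t\xi)/t\to\gamma(\xi)\ge c|\xi|$ as $t\to\infty$.

Appendix A contains the proof. The function $\tau$ is the surface tension. For the normal $\nu$, put
$$s(t)=\tau(t\nu)-\tau(0),\qquad\Psi(q)=\sup_t\{qt-s(t)\},$$
and define the *entropy gain*
$$\Gamma(\nu)=\Psi(\gamma(\nu))=\tau(0)+\sup_{t\ge0}\{\gamma(t\nu)-\tau(t\nu)\}.\tag{4}$$
By Lemma 1, $\Psi(q)\ge cq^2$, and $\Psi$ is finite on $[0,\gamma(\nu))$. Hence, on $[0,\gamma(\nu)]$, it increases strictly and continuously from $0$ to $\Gamma(\nu)\in(0,\infty]$.

### 2.3 Limit of the posterior distribution near a boundary

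The posterior smooths over distances of order $\lambda$. We therefore consider $\lambda\to\infty$, so that noise is averaged out, and $\lambda/N\to0$, so that the smoothing is local. Let $f_0(x)=(a/2)\,{\rm sgn}(x)$ be the ideal step.

**Theorem 1.** Under (C1)–(C3), there is a nonrandom function $U:\mathbb R\to\mathbb R^p$ of locally bounded variation with the following property. For every $R>0$ and all sequences $\lambda_N^-\le\lambda_N^+$ with $\lambda_N^-\to\infty$ and $\lambda_N^+/N\to0$, almost surely,
$$\sup_{\lambda_N^-\le\lambda\le\lambda_N^+}\ \frac1{\lambda^2}\sum_{|m|\le R\lambda}\Big\langle\Big|\theta_m-b-U\Big(\frac{\nu\cdot m}{\lambda}\Big)\Big|\Big\rangle\to0.\tag{5}$$

1. If $\Gamma(\nu)=\infty$, then $U$ is Lipschitz continuous, whatever the contrast $a$.
2. If $\Gamma(\nu)<\infty$, then $\|U-f_0\|_J^2\le2p\Gamma(\nu)$ almost everywhere. In particular,
$$\|U(0+)-U(0-)\|_J\ge\|a\|_J-\sqrt{8p\Gamma(\nu)}.$$
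3. Let $p=1$ and $a>0$. Define $q_0>0$ by $\Psi(q_0)=\min\{Ja^2/8,\Gamma(\nu)\}$. Then $U$ is odd, and for $x>0$,
$$U(x)=\frac a2-\sqrt{\frac{2\Psi(q(x))}{J}},\qquad\int_{q(x)}^{q_0}\frac{{\rm d}r}{\sqrt{2J\Psi(r)}}=x,\tag{6}$$
where $q(x)=0$ if the second equation has no positive solution. Consequently,
$$U(0+)-U(0-)=(a-a_c(\nu))_+,\qquad a_c(\nu)=\sqrt{8\Gamma(\nu)/J}.$$

Appendix B contains the proof. Statement (5) concerns draws from the posterior, and it implies the same limit for the posterior mean.

By uniformity, the convergence also holds in probability for any data-dependent $\hat\lambda$ such that $\hat\lambda\to\infty$ and $\hat\lambda/N\to0$ in probability. Within this range, WAIC, PIIC or any other criterion determines the width of the blurred zone. It has no influence on the size of the remaining jump.

## 3 Construction of a boundary-preserving prior distribution

By Theorem 1, it remains to decide when $\Gamma(\nu)$ is finite. Call $(q_e)$ a *flow* if $|q_e|\le w_e$ and $\sum_eq_e\nabla_e\phi=0$ for every $\phi$ supported in $Q$. Call $r_e=w_e-|q_e|$ its *slack*. Every flow satisfies
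$$H_Q(\phi;\xi)\ge\sum_eq_e\,\xi\cdot k_e+\sum_er_e|\nabla_e\phi+\xi\cdot k_e|.\tag{7}$$
By linear programming duality, the maximum of the first sum over flows is $G(Q,\xi)$. In view of (3) and (4), $\Gamma$ is therefore finite when a maximal flow leaves enough slack on a spanning tree.

### 3.1 Periodic weights

Suppose that the weighted graph is nonrandom, and hence $\mathbb Z^2$-periodic. Consider the finite linear program
$$\gamma_0=\min_{\psi\ \text{periodic}}\ \sum_{e^-\in[0,1)^2}w_e|\nabla_e\psi+\nu\cdot k_e|.$$
For a minimizer $\psi$, we call $g_m=\nu\cdot m+\psi_m$ a *ground state*. Its *fused groups* are the connected components formed by the edges with $\nabla_eg=0$, including isolated regions.

A linear program with a finite optimum has a strictly complementary pair of primal and dual solutions (Goldman and Tucker 1956). Here, this gives a ground state $g^\circ$ and a periodic flow $q$ with two properties: $\sum_{e^-\in[0,1)^2}q_e\,\nu\cdot k_e=\gamma_0$, and $r_e>0$ whenever $\nabla_eg^\circ=0$. Inequality (7) gives $\gamma(\nu)\ge\gamma_0$. Taking $\phi=\psi$ in $Q_L$ gives the reverse inequality, so $\gamma(\nu)=\gamma_0$.

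First suppose that all fused groups of $g^\circ$ are infinite. Every region of $Q_L$ is then joined to the outside by edges of positive slack. By periodicity, these slacks are at least some $r>0$. From (7) and (3),
$$\tau(t\nu)\ge t\gamma(\nu)-\bar n\log(2/r),$$
and so $\Gamma(\nu)<\infty$.

Next suppose that some ground state $g_m=\nu\cdot m+\psi_m$ has a finite fused group. Its integer translates are disjoint fused groups, and $|Q_L|-{\rm O}(L)$ of them lie in $Q_L$. Let $\kappa$ be the smallest nonzero value of $|\nabla_eg|$. Construct a random $\phi$ from $t\psi$ as follows.

- On each translate, add a constant that is uniform on $[-t\kappa/2,t\kappa/2]$.
- At every region except one in each translate, add a variable that is uniform on $[-1/2,1/2]$.

All these variables are independent. The first operation leaves zero differences at zero and reverses the sign of no other difference. It therefore does not change the expected energy, apart from boundary terms. The second operation costs at most $C|Q_L|$. The entropy is $\log(t\kappa)$ per translate, so (2) gives
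$$\tau(t\nu)\le t\gamma(\nu)+C-\log(t\kappa),$$
and $\Gamma(\nu)=\infty$.

Finally, an infinite fused group contains a path through $\bar n+1$ distinct regions. Two of them differ by a vector $k\in\mathbb Z^2$ with $0<|k|\le K^2$. Since both $g$ and $\psi$ agree at these two regions, $\nu\cdot k=0$. This leaves only finitely many directions, and we have proved the following.

**Theorem 2.** Assume (C1) and (C2), and let the weighted graph be periodic. Then $\Gamma(\nu)=\infty$ if and only if some ground state has a finite fused group. In particular, $\Gamma(\nu)=\infty$ for all but finitely many unit vectors $\nu$.

Thus, on any periodic graph, a circular boundary is smoothed away at all but finitely many of its points. Adding diagonal neighbours or tuning a periodic pattern of weights does not change this.

### 3.2 Random weights

We now draw the weights at random and keep them fixed. They are not parameters to be integrated out, so the posterior remains log-concave.

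**(C4)** Given $(\mathcal V,\mathcal E)$, the weights $w_e$ are independent and have densities bounded by $\rho$.

The following bound holds in every finite rectangle and does not depend on the slope.

**Lemma 2.** Assume (C1) and (C4). Let $n_Q$ be the number of regions in $Q$, and $l_Q$ the number of edges with an end in $Q$. Conditionally on $(\mathcal V,\mathcal E)$, for every $\xi$,
$${\rm E}\{G(Q,\xi)-F(Q,\xi)\}\le n_Q\Big(1+\log\frac{2\rho\,l_Q}{n_Q}\Big).$$

*Proof.* Among the flows that maximize $\sum_eq_e\,\xi\cdot k_e$, let $q$ be the one of smallest Euclidean norm.

We first show that, almost surely, the edges of positive slack contain a spanning tree. Otherwise, there is a nonempty set $A$ of regions in $Q$ such that every edge leaving $A$ has zero slack. Applying the flow condition to the indicator of $A$ gives a relation $\sum\pm w_e=0$ over these edges. There are finitely many such relations, and each has probability zero.

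Let $\mathcal T$ be the first such tree in a fixed ordering. It has $n_Q$ edges, and (7) and (3) give
$$G(Q,\xi)-F(Q,\xi)\le\sum_{e\in\mathcal T}\log(2/r_e).\tag{8}$$

We next show that small positive slacks are rare. Fix an edge $e$ and all weights other than $w_e$. Consider the relaxed problem in which the constraint $|q_e|\le w_e$ is deleted. If $r_e>0$, then $q$ is a local maximizer of the relaxed problem, and hence a global one. It also minimizes the norm locally, and hence globally, on the convex set of relaxed maximizers.

So whenever $r_e>0$, the flow $q$ is the minimum-norm solution of a problem that does not involve $w_e$. On this event, $r_e$ equals $w_e$ minus a function of the other weights. By (C4),
$${\rm P}(0<r_e\le t)\le\rho t.$$
With $t_0=n_Q/(\rho l_Q)$, it follows that
$${\rm E}\sum_{e\in\mathcal T}\log\frac{t_0}{r_e}\le\int_0^{t_0}{\rm E}\,\#\{e:0<r_e\le t\}\,\frac{{\rm d}t}t\le\rho l_Qt_0=n_Q.$$
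Together with (8), this proves the lemma. ∎

Take $Q=Q_L$, divide by $|Q_L|$, and use the ergodic theorem and bounded convergence. This yields
$$\gamma(\xi)-\tau(\xi)\le\bar n\{1+\log(\rho\bar d)\}\qquad\text{for all }\xi.$$
To bound $\tau(0)$, apply (2) to independent variables $\phi_m$ that are uniform on an interval of length $\ell=6/(\bar d\bar w)$. Their mean absolute difference is $\ell/3$, and there are $\bar n\bar d/2$ edges per cell on average. Hence
$$\tau(0)\le\bar n\{1+\log(\bar d\bar w/6)\}.$$
Substituting both bounds in (4) and applying Theorem 1, we reach our main result.

**Theorem 3.** Under (C1)–(C4), for every direction $\nu$,
$$\Gamma(\nu)\le\bar nD,\qquad D=2+\log(\rho\bar w\bar d^{\,2}/6).$$
The limit of the posterior is therefore discontinuous across every boundary with $\|a\|_J^2>8p\bar nD$. For $p=1$, its jump is $(a-a_c(\nu))_+$, where
$$0<a_c(\nu)\le\bar\sigma\sqrt{8D},\qquad\bar\sigma=\sqrt{\bar n/J}.$$

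Here $\bar\sigma$ is the standard error of $y_m$ in a region with average information. Planar graphs have $\bar d\le6$. If the weights are uniform on $[1/2,3/2]$, then $\rho=\bar w=1$, and
$$a_c(\nu)\le\bar\sigma\sqrt{8(2+\log6)}<5.51\,\bar\sigma$$
in every direction. The limiting posterior then stays within $2.76\,\bar\sigma$ of the true step, however large the step is. On a periodic graph, outside finitely many directions, the error at the boundary is $a/2$.

## 4 Numerical values for the square lattice

We evaluate the critical contrast analytically on the nearest-neighbour lattice $\mathbb Z^2$, with $p=1$ and $J_m=1$.

First let $w_e=1$. The only ground state, up to a constant, is $\nu\cdot m$, and $\gamma(\nu)=\|\nu\|_1$. By Theorem 2, $a_c(\nu)=\infty$ unless $\nu$ is parallel to an axis.

Let $\nu=(1,0)$. The horizontal edges contribute at least $t|Q|$ to $H_Q(\phi;t\nu)$. Applying (3) to the vertical edges gives $\tau(t\nu)\ge t-\log2$.

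For a matching upper bound, cut each column into pieces of length $\ell$. On each piece, let $\phi$ be an independent random walk with standard Laplace steps. Per region, the entropy is $1+\log2$ and the vertical energy is $1+{\rm O}(\ell^{-1/2})$. For fixed $\ell$, the horizontal energy per region is $t+{\rm o}(1)$ as $t\to\infty$. By (2), $\tau(t\nu)-t\to-\log2$, and so
$$a_c(\nu)=\sqrt{8\{\log2+\tau(0)\}}.$$

It remains to bound $\tau(0)$. Apply the Cauchy–Schwarz inequality to the horizontal and vertical factors of $\exp(-H_Q)$, and then (3) with $r_e=2$. This gives $\tau(0)\ge0$.

In the other direction, take $\phi$ in (2) to be centred Gaussian, with precision matrix $4/\pi$ times the Dirichlet Laplacian of $Q$. Then $\sum_e{\rm E}(\nabla_e\phi)^2=\pi|Q|/4$, so the expected energy is at most $\{1+{\rm o}(1)\}|Q|$. The log determinant of the Laplacian per region tends to
$$\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi\log(4-2\cos x-2\cos x')\,{\rm d}x\,{\rm d}x'=\frac{4\mathsf G}\pi,$$
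where $\mathsf G=0.91596\ldots$ is Catalan's constant. Thus
$$\tau(0)\le\tfrac12-\tfrac12\log(\pi^2/2)+2\mathsf G/\pi<0.285.$$
For the usual prior and a boundary parallel to an axis, we conclude that
$$2.35<a_c<2.80.$$

Now let the weights be independent and uniform on $[1-\delta,1+\delta]$ with $0<\delta\le1/2$, and let $\nu_1\nu_2\ne0$. Theorem 3 gives $\Gamma(\nu)\le\log(1/\delta)+C$.

For the converse, take the $\phi_m$ in (2) to be independent and uniform on an interval of length $t\min_i|\nu_i|$. This gives
$$\tau(t\nu)\le t\|\nu\|_1-\log(t\min_i|\nu_i|).$$
We also have $\gamma(\nu)\ge(1-\delta)\|\nu\|_1$, and $\tau(0)\ge-\log4$ by (3). Choosing $t=1/\delta$ in (4), we obtain
$$a_c(\nu)^2=8\log(1/\delta)+{\rm O}(1)\qquad(\delta\to0).$$
The dependence on $\rho$ in Theorem 3 is therefore sharp, including its leading constant.

## 5 Conclusion

We asked whether the Bayesian generalized fused lasso retains boundaries when there are many regions with few samples each. The posterior near a boundary has a deterministic limit whose shape does not depend on how the hyperparameter is selected. Periodic graphs remove the jump in almost every direction. Independent continuous weights preserve it in every direction above a finite contrast, and they require no change to the form of the posterior.

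Three questions remain open. First, a jump in the limit means that the transition takes place over a distance ${\rm o}(\lambda)$, and we have not determined its exact width. Second, Theorem 1 applies to random Voronoi graphs satisfying (C1) and (C2) with all weights equal to one, but we do not know whether their geometric disorder alone makes $\Gamma$ finite. Third, our results concern the shape of the posterior and do not compare predictive risks. Choosing the distribution of the weights by an information criterion is a natural next problem.

## Appendix A: Proof of Lemma 1

Partition $Q$ into rectangles. For an edge joining two of them, with $\alpha=\xi\cdot k_e$,
$$|\phi_{e^+}-\phi_{e^-}+\alpha|\le|\phi_{e^+}+\alpha|+|-\phi_{e^-}+\alpha|+|\alpha|.\tag{9}$$
Hence $F$ and $G$ become subadditive after adding $\sum w_e|\xi\cdot k_e|$ over the edges leaving $Q$. For $Q=Q_L$, this addition is ${\rm O}(L)$.

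For $0<\delta\le1$, we also have
$$(1-\delta)G-K|Q|\log(2K/\delta)\le F\le G+C|Q|.\tag{10}$$
The left inequality follows from $H_Q\ge(1-\delta)G+\delta H_Q$ and (3). The right one follows from (2) with $\phi$ uniform on a unit cube centred at a minimizer. Since $0\le G\le C|\xi||Q|$, both processes are bounded by a constant times $|Q|$.

For a stationary subadditive process with such a bound, the averages over $Q_L$ converge almost surely, and the limit is constant in the ergodic case (Akcoglu and Krengel 1981; Dal Maso and Modica 1986). The expectations converge by boundedness. Both $F/|Q|$ and $G/|Q|$ are uniformly Lipschitz in $\xi$, so the convergence holds for all $\xi$ simultaneously.

Evenness follows from $\phi\mapsto-\phi$. Convexity follows because marginals of log-concave functions are log-concave (Prékopa 1973). Inequality (10) and the homogeneity of $G$ give $\tau(t\xi)/t\to\gamma(\xi)$.

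To bound $\gamma$ below, use (C1) to follow each row of cells across $Q_L$ by a path. The paths use each edge a bounded number of times in total. Along each path, the increments of $\phi_m+\xi\cdot m$ sum to $2L\xi_1+{\rm O}(|\xi|)$. Only ${\rm O}(L)$ of all their edges lie entirely outside $Q_L$. Thus $\gamma(\xi)\ge c|\xi_1|$, and columns give $\gamma(\xi)\ge c|\xi_2|$.

Finally, consider the density proportional to $\exp\{-H_Q(\phi;\xi)\}$. The conditional density of one $\phi_m$ given the others has a $C$-Lipschitz logarithm, and so it is bounded by $C$. Each variable $T=\nabla_e\phi+\xi\cdot k_e$ therefore has density at most $C$. Use this law in (2) at the slopes $\xi\pm\eta$, together with
$$|T+\alpha|+|T-\alpha|-2|T|\le2|\alpha|\,1\{|T|\le|\alpha|\}.$$
We obtain $\tau(\xi+\eta)+\tau(\xi-\eta)-2\tau(\xi)\le C|\eta|^2$. A convex function with this property is continuously differentiable, and the case $\xi=0$ gives the quadratic bound. ∎

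## Appendix B: Proof of Theorem 1

Subtracting $b$ from the data, we may assume that $b=0$. For an integrable stationary ergodic field $X_z$, the ergodic theorem gives
$$\lambda^{-2}\sum_{z\in\lambda B\cap\mathbb Z^2}X_z\to|B|\,{\rm E}X_0$$
almost surely as the real parameter $\lambda$ tends to infinity, for all rectangles $B$ with rational corners. We use this for countably many fields, and we fix a realization for which these limits and those of Lemma 1 hold.

It then suffices to take an arbitrary sequence with $\lambda\to\infty$ and $\lambda/N\to0$, and to show that the average in (5) tends to zero along a subsequence.

For vectors and matrices, a dot denotes the entrywise inner product, and ${\rm sgn}$ and $s'$ act entrywise. For a $p\times2$ matrix $\xi$, $\tau(\xi)$ is the sum of $\tau$ over its rows. The letter $\chi$ denotes a smooth, nonnegative, compactly supported function on $\mathbb R^2$, and $\chi_m=\chi(m/\lambda)$. Functions of $x\in\mathbb R$ are regarded as functions of $z\in\mathbb R^2$ through $x=\nu\cdot z$. Put
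$$\bar\theta=\langle\theta\rangle,\qquad q_e=w_e\langle{\rm sgn}\,\nabla_e\theta\rangle.$$

**(i) Local bounds.** For an affine vector field $Z(\theta)$, integration by parts in (1) gives
$$\Big\langle\sum_mZ_m\cdot J_m(\theta_m-y_m)+\lambda\sum_ew_e\,{\rm sgn}(\nabla_e\theta)\cdot\nabla_eZ\Big\rangle={\rm div}\,Z.\tag{11}$$
Take $Z_m=\chi_m^2\theta_m$, whose divergence is ${\rm O}(\lambda^2)$. If $e$ has ends $m,m'$ with $\chi_m\ge\chi_{m'}$, then
$${\rm sgn}(\nabla_e\theta)\cdot\nabla_eZ\ge\chi_{m'}^2\|\nabla_e\theta\|_1-C\lambda^{-1}\chi_m|\theta_m|.$$
The sum of $|y_m|^2$ over the support of $\chi_m$ is ${\rm O}(\lambda^2)$. Young's inequality therefore gives, for every $R$,
$$\sum_{|m|\le R\lambda}\langle|\theta_m|^2\rangle+\lambda\sum_{|e^-|\le R\lambda}\langle|\nabla_e\theta|\rangle={\rm O}(\lambda^2).\tag{12}$$

The posterior is a Gaussian density with covariance at most $KI$ times a log-concave function, so its covariance is at most $KI$ (Brascamp and Lieb 1976). Cut the plane into squares of integer side $\ell$. The average of $\theta_m-\bar\theta_m$ over a square has mean absolute value at most $C/\ell$.

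By (C1), each $\theta_m-\bar\theta_m$ differs from this average by at most the sum of $|\nabla_e(\theta-\bar\theta)|$ over the edges within distance $K^2$ of the square. Using (12), and letting first $\lambda$ and then $\ell$ tend to infinity, we obtain
$$\sum_{|m|\le R\lambda}\langle|\theta_m-\bar\theta_m|\rangle={\rm o}(\lambda^2).\tag{13}$$

**(ii) The limit equation.** Select one region in each cell. Let $u_\lambda(z)$ be the value of $\bar\theta$ at the selected region of the cell containing $\lambda z$. By (12) and (C1), $u_\lambda$ is locally bounded in $L^2$ and in total variation. Along a subsequence, it converges in $L^1_{\rm loc}$ to some $u\in L^2_{\rm loc}$ of locally bounded variation. By interpolation, it also converges in $L^{4/3}_{\rm loc}$.

Again by (12), the values of $\bar\theta$ within a cell differ by ${\rm O}(1/\lambda)$ on average. Hölder's inequality now gives the following rule. Suppose that the local averages of $|c_m|^4$ are bounded, and that $\lambda^{-2}\sum_{m\in\lambda B}c_m\to\int_Bc(z)\,{\rm d}z$ for all rational rectangles $B$. Then
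$$\lambda^{-2}\sum_m\zeta(m/\lambda)\,c_m\cdot\bar\theta_m\to\int\zeta\,c\cdot u\tag{14}$$
for continuous, compactly supported $\zeta$.

By (C3) and the ergodic theorem, this applies to $c_m=J_my_m$, with $c=Jf_0$. It also applies to $c_m=J_mg(m/\lambda)$ for continuous $g$. Using $v\cdot J_mv\ge2v\cdot J_mg-g\cdot J_mg$ and letting $g$ approach $u$ in $L^2_{\rm loc}$, we get
$$\liminf\lambda^{-2}\sum_m\chi_m\,\bar\theta_m\cdot J_m\bar\theta_m\ge\int\chi\,u\cdot Ju.\tag{15}$$

Assign to each cell the sum of the matrices $q_ek_e^{\rm T}$ over the edges with $e^-$ in that cell, and rescale space by $\lambda$. These step functions are uniformly bounded. Along a further subsequence, they converge weakly-$*$ to a bounded $p\times2$ matrix field $P$.

Take $Z_m=\chi_mv$ in (11), with $v\in\mathbb R^p$ fixed. Since $\lambda\nabla_e\chi=k_e\cdot\nabla\chi(e^-/\lambda)+{\rm O}(1/\lambda)$, we obtain, in the sense of distributions,
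$${\rm div}\,P=J(u-f_0).\tag{16}$$

**(iii) Comparison fields of constant slope.** Fix a rational $p\times2$ matrix $\xi$ and an integer $R$, and let $L=\lceil R\lambda\rceil$. For an edge field $\alpha_e\in\mathbb R^p$, define
$$F^\lambda(\alpha)=-\log\int\exp\Big\{-\sum_ew_e\|\nabla_e\phi+\alpha_e\|_1-\frac1{2\lambda^2}\sum_m\phi_m\cdot J_m\phi_m\Big\}{\rm d}\phi,$$
where $\phi$ is supported in $Q_L$ and the edges have an end in $Q_L$.

Let $\phi$ follow the corresponding distribution for $\alpha^0_e=\xi k_e$. Put
$$y'_m=\xi m/\lambda,\qquad\theta'=y'+\phi/\lambda,$$
and define $\bar\theta'$ and $q'_e$ as before. Away from the border of $Q_L$, the log density of $\theta'$ has the form (1) with data $y'$. We claim that, for every rational rectangle $B\subset(-R,R)^2$,
$$\lambda^{-2}\sum_m\langle|\theta'_m-y'_m|^2\rangle\to0,\qquad\lambda^{-2}\sum_{e^-\in\lambda B}q'_ek_e^{\rm T}\to|B|\,\nabla\tau(\xi).\tag{17}$$

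For a rational matrix $\eta$, let $\alpha^\eta_e=(\xi+\eta1\{e^-\in\lambda B\})k_e$. Tile $Q_L$ with squares of even side $\ell$, truncated at its border. Give a tile the slope $\xi+\eta$ if it lies in $\lambda B$, and the slope $\xi$ otherwise. In (2), use fields that are independent across tiles and components, each with density proportional to $\exp(-H)$ for its tile and slope.

For fixed $\ell$, these fields have bounded second moments, so the quadratic term contributes ${\rm O}(1)$. The tiles meeting the borders of $Q_L$ and $\lambda B$ contribute ${\rm O}(\lambda)$. By (9), joining the tiles costs at most $C\lambda^2/\ell$.

Average the resulting inequality over the $\ell^2$ positions of the tiling, apply the ergodic theorem, and then let $\ell\to\infty$. This gives
$$\limsup\lambda^{-2}F^\lambda(\alpha^\eta)\le4R^2\tau(\xi)+|B|\{\tau(\xi+\eta)-\tau(\xi)\}.\tag{18}$$
On the other hand, (2) and its equality case give
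$$F^\lambda(\alpha^0)\ge\sum_{j=1}^pF(Q_L,\xi_j)+\frac1{2K}\sum_m\langle|\theta'_m-y'_m|^2\rangle,$$
where the $\xi_j$ are the rows of $\xi$. Comparing with (18) at $\eta=0$ proves the first part of (17). It also shows that $\lambda^{-2}F^\lambda(\alpha^0)\to4R^2\tau(\xi)$.

By Prékopa's theorem, $F^\lambda$ is convex, and its gradient at $\alpha^0$ is $q'$. Hence
$$\eta\cdot\sum_{e^-\in\lambda B}q'_ek_e^{\rm T}\le F^\lambda(\alpha^\eta)-F^\lambda(\alpha^0).$$
By (18), every limit point of $\lambda^{-2}|B|^{-1}\sum_{e^-\in\lambda B}q'_ek_e^{\rm T}$ is a subgradient of $\tau$ at $\xi$. Since $\tau$ is differentiable, the second part of (17) follows.

**(iv) A monotonicity inequality.** Let $\chi$ be supported in $(-R,R)^2$, and put $d=\bar\theta-\bar\theta'$. We show that
$$\begin{aligned}&\sum_m\chi_m\,d_m\cdot J_m(d_m-y_m+y'_m)+\lambda\sum_e(q_e-q'_e)\cdot d_{e^-}\nabla_e\chi\\&\qquad\le C\lambda\sum_e|\nabla_e\chi|\,\big\{\langle|\theta_{e^-}-\bar\theta_{e^-}|\rangle+\langle|\theta'_{e^-}-\bar\theta'_{e^-}|\rangle\big\}.\end{aligned}\tag{19}$$

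In both densities, replace each absolute value $|t|$ by $h(t)=(t^2+\delta^2)^{1/2}$. The two Langevin diffusions then have Lipschitz drifts. Start each from its stationary distribution, and drive them by the same Brownian motion at every common region.

The noise cancels in $v=\theta-\theta'$. With $\beta_e=w_e\{h'(\nabla_e\theta)-h'(\nabla_e\theta')\}$, we have
$$\frac{\rm d}{{\rm d}t}\,\frac12{\rm E}\sum_m\chi_m|v_m|^2=-{\rm E}\sum_m\chi_m\,v_m\cdot J_m(v_m-y_m+y'_m)-\lambda\,{\rm E}\sum_e\beta_e\cdot\nabla_e(\chi v).$$
Here $\nabla_e(\chi v)=\chi_{e^+}\nabla_ev+v_{e^-}\nabla_e\chi$. Convexity of $h$ gives $\beta_e\cdot\nabla_ev\ge0$. Moreover, $|\beta_e|\le C$ and ${\rm E}(v_m\cdot J_mv_m)\ge d_m\cdot J_md_m$.

The derivative is therefore at most the right side of (19) minus its left side, computed for the smoothed densities. This bound involves only the marginal laws and so is constant in time. It cannot be negative, because the differentiated quantity is nonnegative. Letting $\delta\to0$ proves (19).

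By (13) and (17), the right side of (19) is ${\rm o}(\lambda^2)$. Divide by $\lambda^2$ and use (14), (15) and (17). With (16), the result is
$$\int(u-\xi z)\cdot{\rm div}\{\chi(P-\nabla\tau(\xi))\}\le0.$$
Integrating the term with $\xi z$ by parts gives
$$\int u\cdot{\rm div}\{\chi(P-\nabla\tau(\xi))\}+\int\chi\,(P-\nabla\tau(\xi))\cdot\xi\le0.\tag{20}$$
Since $R$ is arbitrary and $\nabla\tau$ is continuous, (20) holds for every $\chi$ and every real matrix $\xi$.

**(v) Comparison with one-dimensional profiles.** Let $V,q:\mathbb R\to\mathbb R^p$ be Lipschitz functions such that $\omega=q-s'(V')$ satisfies $\|\omega\|_\infty\le1$. We claim that
$$\int\chi^2|u-V|^2\le C\Big\{\int\chi^2|J(V-f_0)-q'|^2+\int|\nabla\chi|^2+\|\omega\|_\infty\int\chi^2(|Du|+|V'|)\Big\}.\tag{21}$$
Here $|Du|$ is the variation measure of $u$, and $C$ does not depend on $\chi$, $V$ or $q$.

Define
$$\tilde P=\nabla\tau(V'\nu^{\rm T})+\omega\nu^{\rm T}.$$
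This field is bounded by a constant and depends only on $x=\nu\cdot z$. Since $\tilde P\nu=q$, we have ${\rm div}\,\tilde P=q'$.

Let $\varrho$ be a mollifier on $\mathbb R$. Apply (20) with slope $V'(x_0)\nu^{\rm T}$ and test function $\chi^2(z)\varrho(x-x_0)$, and integrate over $x_0$. This gives
$$\int u\cdot{\rm div}\big[\chi^2\{P-\varrho*(\tilde P-\omega\nu^{\rm T})\}\big]+\int\chi^2\big[P\nu\cdot(\varrho*V')-\varrho*\{(q-\omega)\cdot V'\}\big]\le0.$$
The part of the first integral containing $\omega$ is at most $C\|\omega\|_\infty\int\chi^2|Du|$ in absolute value. In all other terms, shrink the mollifier and use dominated convergence. After an integration by parts, we obtain
$$\int(u-V)\cdot{\rm div}\{\chi^2(P-\tilde P)\}\le C\|\omega\|_\infty\int\chi^2(|Du|+|V'|).$$
By (16),
$${\rm div}(P-\tilde P)=J(u-V)+\{J(V-f_0)-q'\}.$$
Since $P-\tilde P$ is bounded, Young's inequality yields (21).

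In the plane, for every compact set there are functions $\chi$ equal to one on that set with $\int|\nabla\chi|^2$ arbitrarily small; logarithmic cutoffs have this property. Hence (21) has the following consequence.

$(*)$ Suppose that a sequence of pairs $(V,q)$ satisfies $V\to U$ and $J(V-f_0)-q'\to0$ in $L^2_{\rm loc}$. Suppose also that $\|\omega\|_\infty\to0$ and that $V'$ stays bounded in $L^1_{\rm loc}$. Then $u(z)=U(\nu\cdot z)$ almost everywhere.

**(vi) Construction of $U$, and parts 1 and 2.** For $0<\eta\le1$, put $s_\eta(t)=s(t)+\eta t^2/2$. Let $V_\eta$ minimize
$$I_\eta(V)=\int_{\mathbb R}\Big\{\frac12\|V-f_0\|_J^2+\sum_{j=1}^ps_\eta(V_j')\Big\}{\rm d}x.$$
The minimizer exists because this functional is continuous, convex and coercive on a translate of $H^1(\mathbb R)^p$.

The Euler–Lagrange equation says that $q=s_\eta'(V_\eta')$ satisfies $q'=J(V_\eta-f_0)$. Lemma 1 and convexity give $|s'(t)|\le C|t|$, so $q\in H^1$. Thus both $q$ and $V_\eta-f_0$ vanish at infinity.

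Let $\Psi_\eta$ be the convex conjugate of $s_\eta$, so that $V_\eta'=\Psi_\eta'(q)$. On each half-line, the function $\frac12\|V_\eta-f_0\|_J^2-\sum_j\Psi_\eta(q_j)$ has derivative zero, and therefore it vanishes. Equivalently,
$$\frac12\|V_\eta-f_0\|_J^2=\sum_{j=1}^p\Psi\big(s'(V'_{\eta,j})\big)+\frac\eta2|V'_\eta|^2.\tag{22}$$
Note that $\Psi(s'(t))$ is nonnegative and increases to $\Gamma(\nu)$ as $|t|\to\infty$.

We have $I_\eta(V_\eta)\le C$ and $s(t)\ge c|t|-C$. Hence the variation and the $L^2$ norm of $V_\eta$ on unit intervals are uniformly bounded, and so is $\|V_\eta\|_\infty$. By (22), $\omega=\eta V_\eta'$ satisfies $\|\omega\|_\infty\le C\sqrt\eta$.

Fix a nonrandom sequence $\eta\to0$ along which $V_\eta$ converges almost everywhere to a function $U$ of locally bounded variation. By $(*)$, $u(z)=U(\nu\cdot z)$. Together with (13), this proves (5).

If $\Gamma(\nu)=\infty$, then (22) bounds $V'_\eta$ uniformly, which proves part 1.

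Suppose that $\Gamma(\nu)<\infty$. The minimum of $I_\eta$ is nonnegative and monotone in $\eta$, so
$$\frac\eta4\int|V_\eta'|^2\le\min I_\eta-\min I_{\eta/2}\to0.$$
The sum in (22) is at most $p\Gamma(\nu)$, and passing to the limit proves part 2.

**(vii) Part 3.** Let $p=1$, and now let $U$ and $q$ denote the functions in (6), extended to be odd and even, respectively. Then $q$ is Lipschitz and $q'=J(U-f_0)$. Differentiating (6) gives $U'=\Psi'(q)$ almost everywhere, that is, $s'(U')=q$.

If $q_0<\gamma(\nu)$, then $U(0+)=0$ and $U$ is Lipschitz. In this case, $(*)$ applies to the constant sequence $(U,q)$.

If $q_0=\gamma(\nu)$, we replace the jump by a steep segment. For large $t$, choose $x_t\ge0$ with $q(x_t)=s'(t)$, and put $\delta_t=U(x_t+)/t$. Both $x_t$ and $\delta_t$ tend to zero as $t\to\infty$. Let $V$ be the odd function given by
$$V(x)=tx\quad(0\le x\le\delta_t),\qquad V(x)=U(x-\delta_t+x_t)\quad(x>\delta_t).$$
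It is nondecreasing and $t$-Lipschitz, and $\tilde q=s'(V')$ agrees almost everywhere with a Lipschitz function. For the pair $(V,\tilde q)$, we have $\omega=0$. The residual $J(V-f_0)-\tilde q'$ is bounded by $Ja/2$ and vanishes outside $[-\delta_t,\delta_t]$. Since $V\to U$ in $L^2_{\rm loc}$, $(*)$ identifies the limit with (6).

Finally, $2U(0+)=a-\sqrt{8\Psi(q_0)/J}=(a-a_c(\nu))_+$. ∎
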